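# Sharp Two-Sided MAP Bounds from Compensated Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Darwiche proved that a REC-I compensation for relaxed equivalence constraints bounds the MAP value from above. We determine how loose this bound can be. Consider finite, nonnegative log-space factors over at most $d\ge2$ variables with at most $q\ge2$ states, where no factor mentions two equivalent variables. For every relaxation and every solution of the REC-I equations, the bound is at most $q^d/2$ times the MAP value. For acyclic relaxations the factor is $q^{d-1}$. Both constants are optimal, and one cycle per component suffices to approach the larger. For arbitrary relaxations, we also find the optimal constant for weighted Max-SAT, and show that on binary pairwise models the bound is never weaker than the local linear programming bound.

## 1 Introduction

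A hard maximum a posteriori (MAP) problem can be simplified by cloning variables and dropping the constraints that keep the clones equal. Choi and Darwiche [1] proposed to repair such a relaxation with unary factors, an approach also applied to weighted Max-SAT [2]. Their Theorem 3 says that if $k$ constraints are relaxed and the new factors satisfy the REC-I condition, then the compensated optimum, divided by $1+k$, is an upper bound on the MAP value. The relaxation may have any structure. The theorem does not limit the error of the bound.

Compensation is closely related to dual decomposition and convex message passing [3, 4, 5]. Several such methods converge to fixed points [6], but a fixed point need not optimize the underlying linear program (LP) [7]. Hence guarantees for LP optima, such as the ratio $q^{d-1}$ for constraint satisfaction [8, 9], do not transfer to fixed points.

Fixed points are known to be exact when ties are absent or suitably restricted [4, 10], and when the energy is submodular [11, 12, 13]. For binary pairwise models decomposed into trees, they attain the LP optimum [11]. Vinyals et al. [14] give worst-case ratios for a different object, the assignment returned by ordinary max-product. We know of no published worst-case ratio for the bound at a fixed point whose subproblems contain cycles.

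In this paper we make Theorem 3 of [1] two-sided, with the best possible constant, for finite-valued models in which no factor mentions two equivalent variables. The constant is independent of the size of the model, the number of relaxed constraints, and the structure that remains. The main difficulty is that a relaxation with cycles cannot be analyzed factor by factor through dynamic programming. We instead build a signed combination of assignments whose projection onto every factor is controlled at once. Proofs appear in Appendix A.

## 2 MAP Assignments and Relaxations

A model $\mathcal M$ consists of variables $X_i$ with at most $q$ states, real-valued log-space factors $\psi_a$ over between $1$ and $d$ variables, and equivalence constraints $X_i\equiv X_j$. Here $q,d\ge2$. The constraints partition the variables into *classes*.

**We assume throughout that no factor mentions two variables of the same class.** This holds whenever the constraints come from cloning the variables of an ordinary factor graph.

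A *relaxation* drops $k$ of the constraints. We enforce the remaining ones by merging variables, and call the relaxation *acyclic* if its factor graph is then a forest. It gives an assignment $\mathbf x$ the value
$$\text{r-map}(\mathbf x)=\sum_a\psi_a(\mathbf x_a).$$
An assignment is *valid* if it satisfies the dropped constraints, and we then write $\text{map}(\mathbf x)$ for this sum. A star denotes a maximum, so $\text{map}^\star$ is the best value of a valid assignment.

Since factors can be shifted by constants, we measure ratios from the baseline
$$b=\sum_a\min\psi_a .$$
If all factors are nonnegative, then $b\ge0$ and the ratio bounds below also hold with $b$ replaced by $0$. Choosing a uniformly random state for each class shows that
$$\text{r-map}^\star-b\;\le\;\sum_a(\max\psi_a-\min\psi_a)\;\le\;q^d\,(\text{map}^\star-b). \tag{1}$$

## 3 Compensation

A *compensation* adds a separate pair of unary factors $\theta(X_i),\theta(X_j)$ for each relaxed constraint $X_i\equiv X_j$. We write $\text{c-map}(\mathbf x)$ for the resulting value, and $\text{c-map}(X_i{=}s)$ for its maximum subject to $x_i=s$.

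Two conditions are studied in [1], each imposed on all relaxed constraints and all states $s$. The REC-BP condition is
$$\text{c-map}(X_i{=}s)=\text{c-map}(X_j{=}s)=\theta(X_i{=}s)+\theta(X_j{=}s)+\tfrac{k}{1+k}\text{c-map}^\star, \tag{2}$$
and the REC-I condition is
$$\text{c-map}(X_i{=}s)=\text{c-map}(X_j{=}s)=(1+k)\,[\theta(X_i{=}s)+\theta(X_j{=}s)]. \tag{3}$$
By Theorem 3 of [1], Equation 3 implies $\text{map}^\star\le\frac1{1+k}\text{c-map}^\star$.

Our converse needs less than either condition. Define the *tie set* of $X_i$ by
$$S_i=\{s:\text{c-map}(X_i{=}s)=\text{c-map}^\star\},$$
and call $X_i$ *tied* if $|S_i|\ge2$.

**Definition 1** *A compensation* agrees on ties *if, for each relaxed constraint $e=(X_i\equiv X_j)$, we have $S_i=S_j$ and the sum $\theta(X_i{=}s)+\theta(X_j{=}s)$ has a single value $\mu_e$ on this set. Its* estimate *is*
$$U=\text{c-map}^\star-\sum_e\mu_e .$$

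Equations 2 and 3 each imply agreement on ties, with $\mu_e=U=\frac1{1+k}\text{c-map}^\star$. So does the dual decomposition scheme of [3], which requires equal max-marginals and $\theta(X_i{=}s)+\theta(X_j{=}s)=0$. For that scheme $U=\text{c-map}^\star$.

Given agreement on ties, we obtain a valid assignment by drawing a state for each class, uniformly from its tie set and independently of the other classes. Let $B_a=\prod_{i\in a}S_i$. Write $\operatorname{avg}_a$, $\min_a$ and $\max_a$ for the mean, minimum and maximum of $\psi_a$ on $B_a$, and $d_a$ for the number of its tied variables. The variables of a factor lie in distinct classes, so the random assignment has expected value
$$A=\sum_a\operatorname{avg}_a\;\le\;\text{map}^\star .$$
The method of conditional expectations finds a valid assignment of value at least $A$, in time polynomial in the size of the factor tables.

## 4 Two-Sided Bounds

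### 4.1 Intuitions: A Triangle

Write $[\cdot]$ for an indicator. Suppose a component of the relaxation consists of the three factors
$$[Y_1{=}1,Y_2{=}0],\qquad[Y_2{=}1,Y_3{=}0],\qquad[Y_3{=}1,Y_1{=}0].$$
At most one of them can equal $1$, and satisfying one leaves the third variable free. Every state of every variable therefore has max-marginal $1$, and the max-marginals reveal nothing to correct.

A random assignment, however, earns only $3/q^2$ on average. By joining many such components with their states relabeled, we can ensure that no valid assignment does better. Longer odd cycles raise the ratio from $q^2/3$ toward $q^2/2$. We show next that no pairwise structure and no choice of parameters satisfying Equation 3 can be worse.

### 4.2 General Properties

**Theorem 1** *For any relaxation of $\mathcal M$, a compensation that agrees on ties satisfies*
$$U-A\;\le\sum_{a:\,d_a\ge2}\Big(\frac{|B_a|}{2}-1\Big)\big(\operatorname{avg}_a-\min\nolimits_a\big), \tag{4}$$
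*and hence $U-b\le\frac{q^d}{2}(A-b)$. In particular, every solution of Equation 3 satisfies*
$$\text{map}^\star-b\;\le\;\frac{\text{c-map}^\star}{1+k}-b\;\le\;\frac{q^d}{2}\,(\text{map}^\star-b). \tag{5}$$

The left inequality of (5) is the theorem of [1], and the right inequality is new. Inequality 4 also locates the error: only factors with at least two tied variables contribute, and only through their tied entries. Thus $q$ may be replaced by any $t\ge2$ that bounds the sizes of the tie sets. If no factor has two tied variables, REC-I is exact, in line with the exactness results of [1, 10].

Without cycles the constant is smaller.

**Theorem 2** *For an acyclic relaxation of $\mathcal M$, a compensation that agrees on ties satisfies $U-b\le q^{d-1}(A-b)$.*

The assumption of Section 2 is necessary for both theorems. Take the single binary factor $[X_1\ne X_2]$ and relax $X_1\equiv X_2$. Setting all parameters to $\frac12$ solves Equation 3 with $U=1$, although $\text{map}^\star=b=0$.

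### 4.3 Sharpness

**Theorem 3** *Fix $q,d\ge2$. In each case below there is a model with $q$ states per variable, $0/1$-valued factors of arity $d$, and $b=0<\text{map}^\star$, together with a compensation that satisfies both Equations 2 and 3 and has $U=\rho\cdot\text{map}^\star$.*

1. *For odd $n\ge3$, $\rho=\frac{n-1}{2n}q^d$, and each component of the relaxed factor graph has at most one cycle.*
2. *$\rho=q^{d-1}$, and the relaxation is acyclic.*
3. *For $d=2$ and even $n\ge4$, $\rho=\frac{q^2}{2}-\frac{q(q-1)}{n}$, and the relaxation consists of $n$-cycles and isolated variables.*

*Moreover, ratios arbitrarily close to $q^d/2$ occur in models where no two factors have two classes in common. The constant in Inequality 1 is also attained.*

The exact worst-case ratios, measured from $b$, are therefore as follows.

| | Relaxation alone | REC-I compensation |
|---|---|---|
| Acyclic relaxations | $q^d$ | $q^{d-1}$ |
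| All relaxations | $q^d$ | $q^d/2$ |

In case 1 all parameters are equal. The worst case is thus approached by relaxations that already satisfy the REC-I equations, up to an additive constant.

For pairwise models with at least four states, a cycle of any length destroys the linear guarantee.

**Corollary 1** *Fix $q\ge4$ and a simple graph $H$ with at least one edge. Consider pairwise models with $\text{map}^\star>b$ whose relaxations consist of isolated variables and disjoint copies of $H$, with one factor per edge. Over their REC-I compensations, the supremum of $(U-b)/(\text{map}^\star-b)$ equals $q$ if $H$ is a forest. Otherwise it lies between $q(q+1)/4$ and $q^2/2$.*

## 5 Two-Way Ties

More can be said when tie sets have at most two states, as in every binary model. Let $\text{lp}^\star$ be the *local LP bound* of $\mathcal M$. It is the maximum of $\sum_a\mathbb E_{\tau_a}[\psi_a]$ over distributions $\tau_a$, one per factor, whose single-variable marginals coincide within each class.

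**Theorem 4** *Consider any relaxation of $\mathcal M$, and a compensation that agrees on ties and has $|S_i|\le2$ for all $i$.*

1. *If $d=2$, then $U\le\text{lp}^\star$.*
2. *For any $d$,*
$$U-A\;\le\sum_{a:\,d_a\ge2}d_a\big(\tfrac12-2^{-d_a}\big)\big(\max\nolimits_a-\min\nolimits_a\big).$$
3. *Suppose the variables are binary, and each factor is a nonnegative weight times the indicator of a clause with at most $d$ literals. Then*
$$U\le\frac{d\,2^{d-1}}{2^d-1}\,A .$$

*For every $d\ge2$, each of parts 2 and 3 holds with equality for some REC-I compensation with $A=\text{map}^\star>0$ and all $d_a=d$.*

Kolmogorov and Wainwright [11] proved that weak tree agreement attains $\text{lp}^\star$ on binary pairwise models, a fact connected with roof duality [15]. Part 1 extends the inequality $U\le\text{lp}^\star$ from trees to arbitrary subproblems. Part 3 gives the exact worst-case ratio of the REC-I bound for weighted Max-SAT, the problem treated in [2]. The ratio is $4/3$ for Max-2-SAT and $12/7$ for Max-3-SAT.

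## 6 Conclusion

For finite-valued models in which no factor mentions two equivalent variables, we have determined the worst-case error of the REC-I bound. Measured from the baseline, compensation improves the worst-case ratio of a relaxation by a factor of exactly $2$ in general, and exactly $q$ when the relaxation is acyclic. These results hold at every solution of the compensation equations. They do not address how quickly a solution can be found.

## A Proofs

Let $B=\prod_iS_i$ be a product of nonempty finite sets, and write $\overline G$ for the mean of a function $G$ on $B$. A function is *additive* if it has the form $L(\mathbf x)=\sum_i\ell_i(x_i)$. Constants are additive.

An additive $L$ is a *tight cover* of $F$ on $B$ if $F\le L$ on $B$ and, for every $i$ and $s\in S_i$, some $\mathbf x\in B$ has $x_i=s$ and $F(\mathbf x)=L(\mathbf x)$. Assignments at which $F=L$ are called *tight*.

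**Lemma 1** *Suppose a compensation agrees on ties, and let $B$ be the product of its tie sets. Then $\text{r-map}$ has mean $A$ on $B$, and has a tight cover $L$ on $B$ with $\overline L=U$.*

**Proof** The first claim follows from the definition of $A$. Put
$$L(\mathbf x)=\text{c-map}^\star-\sum_{X_i\equiv X_j}[\theta(X_i{=}x_i)+\theta(X_j{=}x_j)],$$
where the sum is over the relaxed constraints. Then $L-\text{r-map}=\text{c-map}^\star-\text{c-map}\ge0$.

Every optimal assignment of the compensation lies in $B$, and every $s\in S_i$ occurs in one of them. So $L$ is a tight cover. Since $S_i=S_j$, the two parameters of constraint $e$ together have mean $\mu_e$ on $B$. Thus $\overline L=U$. $\square$

The next lemma is the central step. Its telescoping resembles the greedy construction for submodular functions [16], but here $F$ is arbitrary. For $\nu:B\to\mathbb Z$ and a set $I$ of variables, let $\nu_I$ be the marginal obtained by summing out the other variables.

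**Lemma 2** *If $L$ is a tight cover of $F$ on $B$, there is a function $\nu:B\to\mathbb Z$ with the following properties.*

*(a) $\sum_{\mathbf x}\nu(\mathbf x)=2$ and $2\overline L\le\sum_{\mathbf x}\nu(\mathbf x)F(\mathbf x)$.*

*(b) If $I$ contains a tied variable, every entry of $\nu_I$ is at most $1$.*

*(c) If all $|S_i|\le2$ and $I$ contains exactly $m\ge2$ tied variables, then $\nu_I$ has at most $m$ positive entries.*

**Proof** Let $o_i$ minimize $\ell_i$ on $S_i$. Choose a tight assignment $\mathbf y^0$, and then tight assignments $\mathbf y^1,\mathbf y^2,\dots$ as follows. At step $j$, call a state $s\in S_i$ *new* if it differs from all of $y^0_i,\dots,y^{j-1}_i$. If no variable has a new state, stop. Otherwise choose a tight $\mathbf y^j$ that uses a new state, which is possible because $L$ is a tight cover.

Let $Z_j=\{i:y^j_i\text{ is new}\}$. Define $\mathbf z^j\in B$ by
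$$z^j_i=\begin{cases}y^j_i&\text{if }i\notin Z_j,\\ y^0_i&\text{if }i\in Z_j\text{ and }i\notin Z_1\cup\dots\cup Z_{j-1},\\ o_i&\text{otherwise.}\end{cases}$$
With $\delta(\mathbf x)$ denoting the unit mass at $\mathbf x$, set
$$\nu=2\,\delta(\mathbf y^0)+\sum_{j\ge1}\big(\delta(\mathbf y^j)-\delta(\mathbf z^j)\big).$$

(a) The total mass is $2$. We have $F=L$ at each $\mathbf y^j$ and $F\le L$ at each $\mathbf z^j$, so $\sum\nu F\ge\sum\nu L$. It remains to show that each $\ell_i$ contributes at least $2\overline{\ell_i}$ to $\sum\nu L$.

This is immediate if $|S_i|=1$. Suppose $|S_i|=h\ge2$. Then $i$ belongs to exactly $h-1$ of the sets $Z_j$, once for each state other than $y_i^0$. At the first of these steps $z^j_i=y^0_i$, and at the others $z^j_i=o_i$. The contribution of $\ell_i$ is therefore
$$2\ell_i(y_i^0)+\sum_{s\ne y^0_i}\ell_i(s)-\ell_i(y_i^0)-(h-2)\ell_i(o_i)
=h\,\overline{\ell_i}-(h-2)\ell_i(o_i)\;\ge\;2\overline{\ell_i}.$$

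(b) A step with $Z_j\cap I=\emptyset$ contributes nothing to $\nu_I$. Let $j_1<\dots<j_p$ be the other steps. We have $p\ge1$ because $I$ contains a tied variable.

Before step $j_1$, each $i\in I$ has taken only the state $y^0_i$. If $i\in I\setminus Z_{j_1}$, then $z_i^{j_1}=y_i^{j_1}=y_i^0$. If $i\in I\cap Z_{j_1}$, then $z_i^{j_1}=y_i^0$ by definition. Hence $\mathbf z_I^{j_1}=\mathbf y_I^0$, and
$$\nu_I=\delta(\mathbf y^0_I)+\sum_{u=1}^{p}\delta(\mathbf y_I^{j_u})-\sum_{u=2}^{p}\delta(\mathbf z_I^{j_u}). \tag{6}$$
Each $\mathbf y_I^{j_u}$ gives some variable of $I$ a state that no earlier $\mathbf y^j$ gave it. So the $p+1$ positive terms of (6) sit at distinct entries, which proves (b).

(c) Each tied variable now lies in exactly one $Z_j$, so $p\le m$. If $p<m$, the claim follows from (6).

If $p=m$, each set $Z_{j_u}\cap I$ is a singleton $\{i_u\}$. Then $\mathbf y_I^{j_1}$ differs from $\mathbf y^0_I$ exactly at $i_1$, while $\mathbf z_I^{j_2}$ agrees with $\mathbf y_I^0$ except possibly at $i_1$. Since $|S_{i_1}|=2$, the tuple $\mathbf z_I^{j_2}$ equals $\mathbf y^0_I$ or $\mathbf y^{j_1}_I$. It therefore cancels one of the $m+1$ positive terms. $\square$

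**Proof of Theorem 1** Take $B$ and $L$ from Lemma 1, and put
$$F=\sum_{a:\,d_a\ge2}(\psi_a-\min\nolimits_a).$$
A factor with at most one tied variable is additive on $B$. Hence $L'=L-(\text{r-map}-F)$ is additive. It is a tight cover of $F$, and $\overline{L'}-\overline F=U-A$.

Apply Lemma 2 to $F$ and $L'$, and write $\nu_a$ for the marginal of $\nu$ on the variables of $\psi_a$. Part (a) gives
$$U-A\;\le\sum_{a:\,d_a\ge2}\ \sum_{\mathbf x_a\in B_a}\Big(\frac{\nu_a(\mathbf x_a)}2-\frac1{|B_a|}\Big)\big(\psi_a(\mathbf x_a)-\min\nolimits_a\big). \tag{7}$$
By part (b), $\nu_a\le1$. Since $\psi_a-\min_a\ge0$ on $B_a$, Inequality 4 follows.

Next, $|B_a|\le q^d$ and $0\le\operatorname{avg}_a-\min_a\le\operatorname{avg}_a-\min\psi_a$ for every $a$. So (4) gives $U-A\le(\frac{q^d}2-1)(A-b)$, that is, $U-b\le\frac{q^d}{2}(A-b)$. Together with $A\le\text{map}^\star$, this proves the right inequality of (5).

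For the left inequality we recall the argument of [1]. If $\mathbf x$ is valid, Equation 3 gives
$$\text{c-map}(\mathbf x)=\text{map}(\mathbf x)+\sum_{X_i\equiv X_j}\frac{\text{c-map}(X_i{=}x_i)}{1+k}\;\ge\;\text{map}(\mathbf x)+\frac{k}{1+k}\,\text{c-map}(\mathbf x).$$
Thus $\text{map}(\mathbf x)\le\frac1{1+k}\text{c-map}^\star$. $\square$

**Proof of Theorem 2** Put $f_a=\psi_a-\min\psi_a\ge0$ and $F=\sum_af_a$. By Lemma 1, $\overline F=A-b$, and $F$ has a tight cover $L=\sum_i\ell_i$ on $B$ with $\overline L=U-b$.

We first show that $L=\sum_aL_a$ on $B$, where each $L_a$ is a tight cover of $f_a$ on $B_a$. This is the usual leaf elimination, by induction on the number of factors. If there are no factors, then $L\ge0$ and every state occurs in a zero of $L$. Every state of $S_i$ then minimizes $\ell_i$, so $L=0$.

Otherwise, root each tree of the factor graph at a variable, and take a factor $f_a$ of greatest depth. Let $X_i$ be its parent and $J$ the set of its other variables. No other factor mentions a variable of $J$. Define
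$$L_a(\mathbf x_a)=\sum_{j\in J}\ell_j(x_j)+\max_{\mathbf w\in\prod_{j\in J}S_j}\Big[f_a(x_i,\mathbf w)-\sum_{j\in J}\ell_j(w_j)\Big].$$
This function is additive, and $f_a\le L_a$.

We also have $F-f_a\le L-L_a$. Indeed, neither side depends on $\mathbf x_J$, and we may choose $\mathbf x_J$ so that $f_a=L_a$. At an assignment where $F=L$, both inequalities must be equalities. So $L_a$ is a tight cover of $f_a$, and $L-L_a$ is a tight cover of $F-f_a$. This completes the induction.

Now fix $a$. Since $L_a\ge f_a\ge0$, we can move constants between its terms to write $L_a=\sum_{i\in a}\ell_{a,i}$ with every $\ell_{a,i}\ge0$. Sum the equality $L_a=f_a$ over all tight entries. Every state occurs in one of these entries, so
$$\sum_{i\in a}\sum_{s\in S_i}\ell_{a,i}(s)\le\sum_{\mathbf x_a\in B_a}f_a(\mathbf x_a)=|B_a|\,\overline{f_a}.$$
It follows that
$$\overline{L_a}\le\frac{|B_a|}{\min_{i\in a}|S_i|}\,\overline{f_a}\le q^{d-1}\overline{f_a}.$$
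Summing over $a$ proves the theorem. $\square$

**Lemma 3** *Let $F$ be a sum of factors over $v$ variables with states $\mathbb Z_q$. Let $L$ be a tight cover of $F$ on $\mathbb Z_q^v$, and put $N=q^v$. There is a model with a relaxation consisting of $v$ isolated variables and $N$ copies of $F$ with relabeled states. This relaxation has a compensation that satisfies Equations 2 and 3, with every tie set equal to $\mathbb Z_q$, and*
$$\text{map}^\star=A=N\overline F,\qquad U=N\overline L .$$

**Proof** Take variables $X_1,\dots,X_v$ that appear in no factor. For each $\sigma\in\mathbb Z_q^v$, add variables $X_1^\sigma,\dots,X_v^\sigma$ carrying the factors of $F(\mathbf x^\sigma+\sigma)$. Add the $k=vN$ constraints $X_i\equiv X_i^\sigma$, and relax all of them. Every valid assignment has value $\sum_\sigma F(\mathbf x+\sigma)=N\overline F$.

Write $L=\overline L+\sum_i\ell_i$, where each $\ell_i$ has mean zero, and let $u=N\overline L$. For the constraint $X_i\equiv X_i^\sigma$, set
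$$\theta(X_i{=}s)=\tfrac u2+\ell_i(s+\sigma_i),\qquad\theta(X_i^\sigma{=}s)=\tfrac u2-\ell_i(s+\sigma_i).$$
The terms $\ell_i(s+\sigma_i)$ attached to $X_i$ sum to zero over $\sigma$. Therefore
$$\text{c-map}=(1+k)u+\sum_\sigma(F-L)(\mathbf x^\sigma+\sigma).$$
Since $L$ is a tight cover, every single-variable max-marginal equals $(1+k)u$. Each pair of parameters sums to $u$. So Equations 2 and 3 hold, and $U=u$. $\square$

**Proof of Theorem 3** By Lemma 3, for cases 1–3 it suffices to give $F$ and a tight cover $L$ with $\overline L/\overline F=\rho$.

*Case 1.* We use the classical fact that every vertex of an odd cycle is missed by some maximum matching [17]. For $j\in\mathbb Z_n$, take a variable $Y_j$ and a tuple $\mathbf W_j$ of $d-2$ further variables. Let
$$\psi_j=[Y_j{=}1,\ Y_{j+1}{=}0,\ \mathbf W_j{=}\mathbf 0],\qquad F=\sum_j\psi_j .$$
Consecutive factors cannot both equal $1$, so $F\le\frac{n-1}2$.

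For each $j$, the $\frac{n-1}{2}$ factors $\psi_{j+1},\psi_{j+3},\dots,\psi_{j+n-2}$ have disjoint scopes and mention neither $Y_j$ nor $\mathbf W_j$. They can all be satisfied while $Y_j$ and $\mathbf W_j$ take arbitrary states. So the constant $L=\frac{n-1}2$ is a tight cover. Also $\overline F=n/q^d$.

*Case 2.* Take the single factor $F=[x_1=\dots=x_d]$ and $L=1$. Then $\overline F=q^{1-d}$.

*Case 3.* Let $F_0$ be the function of case 1 with $d=2$ and cycle length $n-1$. Its maximum is $m=\frac{n-2}2$. Obtain $F$ by replacing $\psi_1$ with the two factors $[Y_1{=}1,V{=}1]$ and $[V{=}1,Y_2{=}0]$, where $V$ is a new variable. Put $L=m+[V{=}1]$. Then
$$F-[V{=}1]=F_0-\psi_1+[V{=}1]\big([Y_1{=}1]+[Y_2{=}0]-1\big)\le F_0\le m .$$
The first inequality is an equality when $\psi_1=1$ and $V=1$, and also when $\psi_1=0$ and $V\ne1$. So every maximizer of $F_0$ extends to a tight assignment. Both values of $\psi_1$ occur among these maximizers, so every state of $V$ occurs in a tight assignment. Thus $L$ is a tight cover, with $\overline L=m+\frac1q$ and $\overline F=n/q^2$.

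*Avoiding shared classes.* Fix the function $F$ of case 1, which has $v=n(d-1)$ variables. Take $h$ variables that appear in no factor, called hubs, and $T=\lceil h^{3/2}\rceil$ copies of $F$. Independently for each copy, shift its states by a uniformly random $\sigma\in\mathbb Z_q^v$, and join its variables by equivalence constraints to a uniformly random tuple of $v$ distinct hubs.

For a fixed assignment of the hubs, the values of the copies are independent, lie in $[0,n]$, and have mean $n/q^d$. Apply Hoeffding's inequality and a union bound over the $q^h$ assignments. As $h\to\infty$, with probability tending to one,
$$\text{map}^\star\le T\,(n/q^d+o(1)).$$
The expected number of pairs of copies sharing at least two hubs is $O(T^2/h^2)=o(T)$. By Markov's inequality, some outcome satisfies the displayed bound and has only $o(T)$ such pairs.

Delete one copy from each such pair. This does not increase $\text{map}^\star$, and it leaves $T'=(1-o(1))T$ copies, with no two factors sharing two classes. Relax all the constraints, and set every parameter to $u/2$, where $u=T'(n-1)/2$. All max-marginals then equal $(1+k)u$, so Equations 2 and 3 hold with $U=u$. Letting $h$ and then $n$ grow gives ratios tending to $q^d/2$.

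*Inequality 1.* Use the model constructed in Lemma 3 for the single factor $F=[x_1=\dots=x_d=0]$. It has $\text{r-map}^\star=q^d$, $\text{map}^\star=1$ and $b=0$. $\square$

**Proof of Corollary 1** The upper bounds are Theorems 1 and 2. For the lower bounds, place a function $F$ from the preceding proof on an edge or a cycle of $H$, and put zero factors on the other edges. Its tight cover remains a tight cover, so Lemma 3 applies. An edge gives ratio $q$. An odd cycle gives at least $q^2/3\ge q(q+1)/4$. An even cycle gives at least $\frac{q^2}2-\frac{q(q-1)}4=q(q+1)/4$. $\square$

**Proof of Theorem 4** *Part 1.* Apply Lemma 2 to $\text{r-map}$ and the cover of Lemma 1, and put $\tau_a=\nu_a/2$, extended by zero outside $B_a$.

For a tied variable $X_i$, the two entries of $\nu_{\{i\}}$ sum to $2$ and are at most $1$, so both equal $1$. Hence every single-variable marginal of $\tau_a$ is uniform on the corresponding tie set. These marginals coincide within each class.

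If $d_a\le1$, it follows that $\tau_a\ge0$. If $d_a=2$, each row of the $2\times2$ table $\nu_a$ sums to $1$ and has entries at most $1$, so again $\tau_a\ge0$. The $\tau_a$ are therefore feasible for the local LP. By Lemma 2(a), their objective value is at least $U$.

*Part 2.* In (7) we now have $|B_a|=2^{d_a}$. By Lemma 2(b) and (c), the coefficient $\frac12\nu_a(\mathbf x_a)-2^{-d_a}$ is positive at no more than $d_a$ entries, where it equals $\frac12-2^{-d_a}$. The claim follows because $0\le\psi_a-\min_a\le\max_a-\min_a$ on $B_a$.

*Part 3.* Let $\rho_m=\frac{m/2}{1-2^{-m}}$. Then $\rho_1=1$, and $\rho_m$ increases with $m$, since $1-2^{-m}$ is concave and vanishes at $m=0$.

Consider a clause of weight $w$ with $d_a\ge2$. If an untied variable satisfies it, it is constant on $B_a$ and contributes nothing to (7). Otherwise $\min_a=0$ and $\operatorname{avg}_a=w(1-2^{-d_a})$. By Lemma 2(b) and (c), its contribution is then at most
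$$\tfrac12d_aw-\operatorname{avg}_a=(\rho_{d_a}-1)\operatorname{avg}_a .$$
Since every $\operatorname{avg}_a\ge0$, we obtain $U-A\le(\rho_d-1)A$, as claimed.

*Equality.* On $\{0,1\}^d$, the function $L=x_1+\dots+x_d$ has mean $d/2$. It is a tight cover of both $[\sum_ix_i=1]$ and $[\sum_ix_i\ge1]$, with equality at the zero vector and the unit vectors. These two functions have means $d\,2^{-d}$ and $1-2^{-d}$. Relabeling states turns a clause into a clause, so Lemma 3 gives equality in parts 2 and 3, respectively. $\square$
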